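\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{The Memory Required by Pointwise Minimum Norm Control Laws for Input-Affine Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

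\begin{abstract}
Pointwise minimum norm control of hybrid systems relies on a control Lyapunov function (CLF) whose value after a jump is convex in the input. We ask whether this requirement excludes stabilizable systems, and how many extra states are needed to recover them. The systems considered are affine in the inputs, have convex input constraints with standard regularity, and admit a continuous global stabilizer that vanishes on a compact target. Let $\ell$ be the dimension of the span of the directions in which the inputs act at jumps. Memory states are required to have continuous time-invariant dynamics that do not involve the current input. With $\ell$ such states there is always a smooth CLF whose minimum norm laws are continuous, globally stabilizing, and pointwise no larger than the given stabilizer. This number is optimal. For each $\ell\ge1$ there is a discrete-time system on $\R^{4\ell}$, with rational data and constant input matrix, for which no CLF with fewer than $\ell$ memory states has a single-valued continuous minimum norm law. The same occurs with one input whose direction depends continuously on the state. It follows that the orders of continuous time-invariant dynamic state feedback form a strict hierarchy for global stabilization in discrete time.
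\end{abstract}

\section{Introduction}

For differential equations that are affine in the input, nothing is lost by designing feedback laws from control Lyapunov functions (CLFs). A continuous stabilizer yields a smooth CLF through a converse theorem, and the CLF yields a stabilizer in return \cite{Artstein,Sontag}. The latter can be taken to be the pointwise minimum norm law of Freeman and Kokotovi\'c \cite{FK}. The reason is that the derivative of any smooth function along such a system is affine in the input, so that the inputs producing a prescribed decrease form a convex set.

Sanfelice extended these designs to hybrid systems in \cite{SanTAC,San}; see \cite{Chai} for a version aimed at forward invariance. At jumps, the quantity to be decreased is $V(g(x,u_d))$, which need not be convex in $u_d$ even when the jump map $g$ is affine in $u_d$. Its convexity is therefore a hypothesis in \cite{San}, labeled (M2). This hypothesis concerns the CLF, which the designer is free to choose. One is led to ask whether a suitable choice always exists for a continuously stabilizable system and, if not, how many states must be added before it does.

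Earlier results do not settle these questions. Smooth CLFs exist for asymptotically controllable discrete-time systems \cite{KT}, but they come with no convexity. Obstructions to Lyapunov functions that are convex in the entire state are given in \cite{JS} for continuous time. The closest precedents concern static versus dynamic feedback for differential equations. Sontag and Sussmann \cite{SS} showed that a controllable scalar system may have no continuous static stabilizer. Coron and Praly \cite{CP} gave a system that has none, but acquires one when an integrator is added. That example separates controllers of order zero from those of order one. We know of no earlier separation of order $\ell-1$ from order $\ell$, for every $\ell$, for stabilization of an equilibrium by continuous state feedback.

In this paper, the worst-case number of additional states is determined exactly. We consider input-affine hybrid systems that satisfy Assumption~\ref{as:standing} and have a continuous global stabilizer vanishing on a compact target. The additional states, called memory, evolve in a Euclidean space under continuous time-invariant dynamics that do not involve the current input. Let $\ell$ be the dimension of the span of all directions in which the jump input acts. The results are as follows.
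\begin{enumerate}
\item With $\ell$ memory states there is a smooth CLF satisfying (M2). Its minimum norm laws are continuous, globally stabilizing, and pointwise no larger than the given stabilizer (Theorem~\ref{thm:upper}).
\item For discrete-time systems with unconstrained additive inputs and the origin as target, the memory needed for (M2) is identified system by system. It is the least order of a continuous stabilizer for the unactuated subsystem (Theorem~\ref{thm:exact}).
\item For each $\ell\geq1$ there are discrete-time systems on $\R^{4\ell}$ for which no CLF with fewer than $\ell$ memory states, convex or not, has a single-valued continuous minimum norm law (Theorem~\ref{thm:lower}). One of them is rational and has a constant input matrix. Another has continuous data and a single input.
\end{enumerate}
The last two items give a rational discrete-time system that has a continuous global stabilizer of order $\ell$ and none of lower order (Corollary~\ref{cor:hierarchy}). As in the classical obstructions to stabilization \cite{Brockett,Coron}, the lower bound starts from the absence of spurious equilibria and a degree computation. The dimension of the memory is then detected by comparing pairs of states through a theorem of Borsuk--Ulam type.

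Section~\ref{sec:prelim} collects definitions and two basic tools. Section~\ref{sec:main} contains the results above, and Section~\ref{sec:examples} gives two short examples.

\medskip
\noindent{\bf Notation:}
The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $|x|_\A$ is the distance from $x$ to $\A$. We write $\B$ for a closed unit ball and $\Sph^{d-1}$ for the unit sphere of $\R^d$. The class $\Kinf$ consists of the increasing homeomorphisms of $[0,\infty)$. A function is proper if its sublevel sets are compact. For a set $K$ of state-input pairs, $\Pi(K)$ is its projection to the state space. The symbol $\star$ stands for $c$ or $d$.

\section{Preliminaries on Hybrid Systems and Minimum Norm Laws}
\label{sec:prelim}

We work in the framework of \cite{San}, with maps that are affine in the inputs:
\begin{equation}\label{eq:H}
\HS\ \left\{
\begin{array}{ll}
\dot x=f(x,u_c)=f_0(x)+F(x)u_c &\quad (x,u_c)\in C,\\
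x^+=g(x,u_d)=g_0(x)+G(x)u_d &\quad (x,u_d)\in D.
\end{array}\right.
\end{equation}
Here $x\in\R^n$ and $u_\star\in\R^{m_\star}$, and input constraints are included in $C$ and $D$. Put
\[
X_c:=\Pi(C),\quad X_d:=\Pi(D),\quad \Psi_c(x):=\{u:(x,u)\in C\},\quad \Psi_d(x):=\{u:(x,u)\in D\}.
\]
The following is in force throughout.

\begin{assumption}\label{as:standing}
The maps $f_0,F,g_0,G$ are continuous on $\R^n$. The sets $C,D,X_c,X_d$ are closed. Each $\Psi_\star$ has convex values and is lower semicontinuous relative to $X_\star$.
\end{assumption}

By a \emph{discrete-time system} we mean the case $C=\emptyset$, $D=\R^n\times\R^{m_d}$.

Let $\A\subset\R^n$ be nonempty and compact. As in \cite{San}, $\A$ is \emph{globally asymptotically stable} for a closed-loop system if it is Lyapunov stable, all solutions are bounded, and complete solutions converge to it. A \emph{continuous stabilizer} is a pair of continuous maps $\kappa_\star:X_\star\to\R^{m_\star}$ such that $\kappa_\star(x)\in\Psi_\star(x)$, $\kappa_\star=0$ on $\A\cap X_\star$, and $\A$ is globally asymptotically stable for
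\begin{equation}\label{eq:cl}
\dot x=\tilde f(x):=f(x,\kappa_c(x)),\quad x\in X_c;\qquad x^+=\tilde g(x):=g(x,\kappa_d(x)),\quad x\in X_d .
\end{equation}
By Tietze's theorem we regard $\kappa_\star,\tilde f,\tilde g$ as continuous on $\R^n$. We use the following case of the converse theorem of Cai, Teel, and Goebel \cite{CTG}; see also \cite[Chapter 7]{GST}.

\begin{theorem}[\cite{CTG}]\label{thm:converse}
Let $X_c,X_d$ be closed, let $\tilde f,\tilde g$ be continuous, and let the compact set $\A$ be globally asymptotically stable for \eqref{eq:cl}. Then there are $V\in C^\infty(\R^n)$ and $\alpha_1,\alpha_2\in\Kinf$ with $\alpha_1(|x|_\A)\le V(x)\le\alpha_2(|x|_\A)$ on $\R^n$ and
\[
\langle\nabla V,\tilde f\rangle\le -V\ \text{ on }X_c,\qquad V\circ\tilde g\le V/2\ \text{ on }X_d .
\]
\end{theorem}

\begin{definition}[CLF, following \cite{San}]
Let $V:\R^n\to\R$ be continuous, and continuously differentiable near $X_c$. Let $\alpha_3$ be continuous and positive definite, and set
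\begin{align*}
\Upsilon_c(x,u)&:=\langle\nabla V(x),f(x,u)\rangle+\alpha_3(|x|_\A),\\
\Upsilon_d(x,u)&:=V(g(x,u))-V(x)+\alpha_3(|x|_\A).
\end{align*}
Then $V$ is a \emph{CLF with margin $\alpha_3$} if $\alpha_1(|x|_\A)\le V(x)\le\alpha_2(|x|_\A)$ on $X_c\cup X_d\cup g(D)$ for some $\alpha_1,\alpha_2\in\Kinf$, and
\begin{equation}\label{eq:clf}
\inf_{u\in\Psi_\star(x)}\Upsilon_\star(x,u)\le0\qquad\forall x\in X_\star,\quad\star=c,d.
\end{equation}
\end{definition}

The pointwise minimum norm laws of \cite{San} are
\[
\rho_\star(x):=\arg\min\{|u|:u\in\T_\star(x)\},\qquad \T_\star(x):=\{u\in\Psi_\star(x):\Upsilon_\star(x,u)\le0\}.
\]
They are studied there under the condition
\begin{itemize}
\item[(M2)] for $\star=c,d$ and each $x\in X_\star\setminus\A$, the function $\Upsilon_\star(x,\cdot)$ is convex on $\Psi_\star(x)$.
\end{itemize}
For \eqref{eq:H}, the part of (M2) concerning flows always holds. Our lower bound rules out not only (M2), but also the following property, which (M2) is meant to secure.

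\begin{definition}[regular CLF]
A CLF $V$ is \emph{regular} if, for some margin of $V$ and for $\star=c,d$, the set $\T_\star(x)$ has exactly one element of least norm for each $x\in X_\star\setminus\A$, and $\rho_\star$ is continuous on $X_\star\setminus\A$.
\end{definition}

The next lemma is the selection argument of \cite{FK,San}, with the role of strict feasibility made explicit.

\begin{lemma}\label{lem:selection}
Let $V$ be a CLF satisfying (M2), with a margin for which \eqref{eq:clf} is strict outside $\A$.
\begin{enumerate}
\item[(i)] The laws $\rho_\star$ are single valued and continuous on $X_\star\setminus\A$.
\item[(ii)] Suppose also that each $\T_\star$ has a continuous selection $\kappa_\star$ on $X_\star$ that vanishes on $\A\cap X_\star$. Then $|\rho_\star|\le|\kappa_\star|$, and $(\rho_c,\rho_d)$ is a continuous stabilizer.
\end{enumerate}
In particular, every CLF satisfying (M2) is regular.
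\end{lemma}

\begin{proof}
For $x\in X_\star\setminus\A$, the set $\T_\star(x)$ is nonempty, closed, and convex, so $\rho_\star(x)$ is a single point. Let $x_i\to x$ in $X_\star$, and choose $\bar u\in\Psi_\star(x)$ with $\Upsilon_\star(x,\bar u)<0$. For $t\in(0,1]$, the point $u_t:=(1-t)\rho_\star(x)+t\bar u$ lies in $\Psi_\star(x)$ and satisfies $\Upsilon_\star(x,u_t)<0$. By lower semicontinuity it is a limit of points of $\Psi_\star(x_i)$, and these lie in $\T_\star(x_i)$ for large $i$. Letting $t\to0$ gives $\limsup_i|\rho_\star(x_i)|\le|\rho_\star(x)|$. Every cluster point of $\rho_\star(x_i)$ belongs to $\T_\star(x)$, and so equals $\rho_\star(x)$. This proves (i).

In (ii), the bound $|\rho_\star|\le|\kappa_\star|$ follows from minimality. It shows that $\rho_\star$ vanishes and is continuous at points of $\A\cap X_\star$. Stability follows from the Lyapunov theorem \cite[Theorem 3.18]{GST}. For the last assertion, note that halving any margin makes \eqref{eq:clf} strict outside $\A$.
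\end{proof}

\section{Minimum Norm State-Feedback Laws with Memory}
\label{sec:main}

\begin{definition}[extension]\label{def:ext}
An \emph{extension of order $k\geq0$} of $(\HS,\A)$ consists of a system
\[
\left\{
\begin{array}{lll}
\dot x=f(x,u_c), & \dot\xi=\phi_c(x,\xi) &\quad (x,u_c)\in C,\\
x^+=g(x,u_d), & \xi^+=\phi_d(x,\xi) &\quad (x,u_d)\in D,
\end{array}\right.
\]
with $\xi\in\R^k$ and $\phi_c,\phi_d$ continuous, together with a nonempty compact target $\A'\subset\A\times\R^k$.
\end{definition}

Thus the memory $\xi$ is a filter driven by the plant state. It introduces no new inputs and leaves the existing input channels unchanged. An extension again satisfies Assumption~\ref{as:standing}, and its minimum norm laws are dynamic feedback laws for $\HS$. The order needed is governed by
\begin{equation}\label{eq:ell}
\ell:=\dim\ \operatorname{span}\{G(x)u:\ x\in X_d,\ u\in\R^{m_d}\}.
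\end{equation}
One always has $\ell\le n$, and $\ell\le m_d$ when $G$ is constant. If the inputs affect only the flows, then $\ell=0$.

\subsection{Global stabilization using $\ell$ memory states}

In the following construction, the memory stores the value that the given stabilizer would assign to the actuated coordinates. The discrepancy is penalized by a Bregman divergence \cite{Bregman}. This penalty can be made as convex as needed in those coordinates, and it still decreases when the memory moves toward them.

\begin{theorem}\label{thm:upper}
Suppose that $\HS$ satisfies Assumption~\ref{as:standing} and has a continuous stabilizer $(\kappa_c,\kappa_d)$ for $\A$. Then there is an extension of order $\ell$ with a $C^\infty$ CLF satisfying (M2). For a suitable margin, its minimum norm laws form a continuous stabilizer of the extension and satisfy
\[
|\rho_\star(x,\xi)|\le|\kappa_\star(x)|\qquad\forall (x,\xi)\in X_\star\times\R^\ell,\quad \star=c,d.
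\]
\end{theorem}

\begin{proof}
Choose orthonormal coordinates $x=(y,z)\in\R^{n-\ell}\times\R^\ell$ in which the span in \eqref{eq:ell} is $\{y=0\}$. Let $V$ be given by Theorem~\ref{thm:converse}. Choose a smooth $\chi:\R\to\R$ with $\chi''\ge0$ and $2\chi'(|x|^2)\ge1+\|\nabla^2V(x)\|$ for all $x$. Then $H(x):=\chi(|x|^2)$ satisfies
\[
\nabla^2H\succeq I,\qquad\nabla^2(V+H)\succeq I .
\]
For $\xi\in\R^\ell$, put $e:=z-\xi$ and
\[
\Delta(x,\xi):=H(y,z)-H(y,\xi)-\langle\nabla_zH(y,\xi),e\rangle,\qquad W(x,\xi):=V(x)+\Delta(x,\xi).
\]
For fixed $(y,\xi)$, the function $W$ differs from $V+H$ by an affine function of $z$. Hence $W$ is convex in $z$. Taylor's formula gives
\[
\Delta=e^\top N(x,e)e,\qquad N(x,e):=\int_0^1t\,\nabla_z^2H(y,z-te)\,dt\succeq\tfrac12I.
\]
So $W$ is smooth, nonnegative, and proper, and it vanishes exactly on
\[
\A':=\{(x,\xi):x\in\A,\ \xi=z\}.
\]
It is therefore bounded below and above by $\Kinf$ functions $\underline\alpha,\overline\alpha$ of the distance to $\A'$.

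Let $\tilde f_z,\tilde g_z$ be the $z$ components of $\tilde f,\tilde g$. Let $N'(x,e):=\sum_i\tilde f_i(x)\,\partial N(x,e)/\partial x_i$, with the derivatives taken at fixed $e$. Define the continuous maps
\[
\phi_c:=\tilde f_z(x)+\lambda e,\qquad\lambda:=\|N'(x,e)\|+\|N(x,e)\|,\qquad\phi_d:=\tilde g_z(x).
\]

With $u_c=\kappa_c(x)$, the vector field of the extension is the sum of $(\tilde f,\tilde f_z)$ and $(0,\lambda e)$. The first summand keeps $e$ constant, so the derivative of $\Delta$ along it is $e^\top N'e$. Since $\nabla_\xi\Delta=-\nabla_z^2H(y,\xi)e$, the derivative along the second is at most $-\lambda|e|^2$. Therefore $\dot\Delta\le-\|N\||e|^2\le-\Delta$, and $\dot W\le-W$ whenever $x\in X_c$.

With $u_d=\kappa_d(x)$ and $x\in X_d$, we have $e^+=0$. Hence $W^+=V(\tilde g(x))\le W/2$.

It follows that $W$ is a CLF with margin $\underline\alpha/4$, that \eqref{eq:clf} is strict outside $\A'$, and that $\kappa_\star$ is a selection of $\T_\star$ vanishing on $\A'$. The input $u_d$ affects only $z^+$, and does so affinely, so (M2) holds. Lemma~\ref{lem:selection} completes the proof.
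\end{proof}

\subsection{The case of additive inputs at jumps}

Consider a discrete-time system
\begin{equation}\label{eq:additive}
y^+=h(y,z),\qquad z^+=h_0(y,z)+u_d,\qquad z,u_d\in\R^\ell,
\end{equation}
where $h,h_0$ are continuous and vanish at the origin, and $\A=\{0\}$. Its \emph{reduced system} is $y^+=h(y,z)$, with $z$ regarded as the input. A \emph{stabilizer of order $k$} for the reduced system is a pair of continuous maps $\zeta,\psi$, with $\zeta(0,0)=0$, such that the origin is globally asymptotically stable for
\begin{equation}\label{eq:reduced}
y^+=h(y,\zeta(y,\xi)),\qquad\xi^+=\psi(y,\xi),\qquad\xi\in\R^k .
\end{equation}
The proof of the next result adapts two devices familiar from continuous time: minimizing a CLF over the actuated variables, and backstepping (cf.\ \cite{CP}).

\begin{theorem}\label{thm:exact}
For \eqref{eq:additive} and $k\ge0$, the following are equivalent:
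\begin{enumerate}
\item[(a)] some extension of order $k$ with target $\{0\}$ has a CLF satisfying (M2);
\item[(b)] the reduced system has a stabilizer of order $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\eta=(y,\xi)$. Given an extension, let $J(\eta,z):=(h(y,z),\phi_d(y,z,\xi))$, so that $\eta^+=J(\eta,z)$.

Assume (a), with CLF $W(\eta,z)$. The function $U(\eta):=\min_zW(\eta,z)$ is continuous, positive definite, and proper. By \eqref{eq:clf}, $J(0,0)=0$ and
\begin{equation}\label{eq:UJ}
U(J(\eta,z))<W(\eta,z)\qquad\forall(\eta,z)\ne0 .
\end{equation}
Let $X$ be the closure of the range of $J$. By (M2) and continuity, $W(\eta,\cdot)$ is convex for each $\eta\in X$. For $\eta\in X\setminus\{0\}$, define
\[
c(\eta):=\inf\{W(\eta,z):U(J(\eta,z))\ge U(\eta)\}\in(0,\infty].
\]
Since $W$ is proper, $c$ is lower semicontinuous and the infimum is attained when finite. Hence $c>U$ by \eqref{eq:UJ}. The sets
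\[
\big\{z:\ W(\eta,z)<\min\{c(\eta),2U(\eta)\}\big\},\qquad\eta\in X\setminus\{0\},
\]
are thus nonempty and convex. A point that belongs to the set at $\eta$ also belongs to the sets at nearby points of $X$. A partition of unity therefore gives a continuous selection $\zeta$.

The bound $W(\eta,\zeta(\eta))<2U(\eta)$ shows that $\zeta$ extends continuously to $X$ by $\zeta(0)=0$. Extend it further to all $\eta$ by Tietze's theorem. The continuous map $\eta\mapsto J(\eta,\zeta(\eta))$ fixes the origin and takes values in $X$. It strictly decreases $U$ on $X\setminus\{0\}$, because $W(\eta,\zeta(\eta))<c(\eta)$ there. This proves (b), with $\psi(\eta):=\phi_d(y,\zeta(\eta),\xi)$.

Now assume (b), and take $\phi_d:=\psi(\eta)$. Let $U$ be given by Theorem~\ref{thm:converse} for \eqref{eq:reduced}. Use the coordinates $(\eta,e)$, where $e:=z-\zeta(\eta)$. Since $U\circ J\le U/2$ when $e=0$, the closed set $K:=\{(\eta,e):U\circ J\ge U\}$ meets $\{e=0\}$ only at the origin. By compactness, $U\circ J\to0$ uniformly on $K\cap\B$ as $e\to0$. So there is $\gamma\in\Kinf$ with $U\circ J\le\gamma(|e|)$ on $K\cap\B$.

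Put $\hat U:=\gamma^{-1}\circ U$. The quotient $(\hat U\circ J-\hat U)/|e|$, defined for $e\neq0$, is bounded above on bounded sets. Indeed, it is negative outside $K$, it is at most $1$ on $K\cap\B$, and $|e|$ is bounded away from zero on bounded subsets of $K\setminus\B$. Choose a continuous, positive, nondecreasing, convex function $\sigma$ on $[0,\infty)$ such that the quotient is less than $\sigma(|\eta|+|e|)$. Then
\[
W:=\hat U(\eta)+|e|\,\sigma(|\eta|+|e|)
\]
is continuous, positive definite, proper, and convex in $z$. The input $u_d=\zeta(J(\eta,z))-h_0(y,z)$ gives $W^+=\hat U\circ J$, which is less than $W$ away from the origin. Thus $W$ is a CLF satisfying (M2), with margin $\alpha_3(r):=\frac12\min_{|(\eta,z)|=r}(W-\hat U\circ J)$.
\end{proof}

\subsection{Systems that need $\ell$ memory states}

Fix $\ell\ge1$. In the systems below, the unactuated state $y$ keeps its direction, and this direction selects a quartic potential on $\R^\ell$. For the directions that matter, $y$ shrinks only when $z/|y|$ is close to a critical point of the potential. A continuous feedback can find such a point by descent. However, the family contains a double well along every line through the origin of $\R^\ell$, and fewer than $\ell$ memory states cannot distinguish the two wells along all of these lines.

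We first encode the lines with few parameters. Identify $\R^j$ with the real polynomials of degree less than $j$. For $a\in\R^{2\ell-1}$, let $L_a$ be the matrix of the linear map $w\mapsto a'w-2aw'$ on $\R^\ell$, where primes denote derivatives of polynomials. For a constant $c_0>0$, let
\[
M(a):=c_0|a|^2\adj(L_a^\top L_a),
\]
the adjugate of a $1\times1$ matrix being $1$. The matrix $M(a)$ is positive semidefinite, and its entries are homogeneous polynomials of degree $2\ell$ in $a$.

Let $\omega\in\Sph^{\ell-1}$, and let $a$ be the polynomial $\omega^2$. Then $L_aw=2\omega(\omega'w-\omega w')$, so the kernel of $L_a$ is $\R\omega$. Hence $M(\omega^2)$ is a positive multiple of $\omega\omega^\top$. There is thus a unique positive multiple $a(\omega)$ of $\omega^2$ with
\[
M(a(\omega))=2\omega\omega^\top .
\]
The map $a(\cdot)$ is continuous and even. Fix $c_0$ so large that $|a(\omega)|\le1/2$ on $\Sph^{\ell-1}$.

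The state is $x=(y,z)\in\R^{3\ell}\times\R^\ell$, where $y=(s,a,b)\in\R\times\R^{2\ell-1}\times\R^\ell$. With $\varepsilon:=1/20000$, define
\begin{align*}
E(x)&:=|y|^{2\ell-2}|x|^2z-M(a)z-2|y|^{2\ell}b,\\
q(x)&:=\frac{s^2|E(x)|^2-\varepsilon|y|^{4\ell+4}}{1+|x|^{4\ell+4}},\qquad\qquad\beta(x):=1+\nu q(x).
\end{align*}
The numerator of $q$ is a homogeneous polynomial of degree $4\ell+4$, so $|q(x)|$ and $|x||\nabla q(x)|$ are bounded. Fix $\nu>0$ so that both are at most $1/(10\nu)$. Then $x\mapsto\beta(x)y$ is rational and globally Lipschitz. For unit vectors $\theta$ and $r\ge0$,
\begin{equation}\label{eq:beta}
\tfrac9{10}\le\beta\le\tfrac{11}{10},\qquad\frac{\partial}{\partial r}\big(r\beta(r\theta,z)\big)\ge\tfrac45 .
\end{equation}
If $\theta=(s,a,b)$ is a unit vector and $x=(r\theta,rw)$, then
\begin{equation}\label{eq:scaled}
q(x)=\frac{r^{4\ell+4}\big(s^2|E(\theta,w)|^2-\varepsilon\big)}{1+|x|^{4\ell+4}},\qquad E(\theta,w)=(1+|w|^2)w-M(a)w-2b .
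\end{equation}
For $\omega\in\Sph^{\ell-1}$ and $t\in[-1,1]$, define the unit vector
\begin{equation}\label{eq:theta}
\theta(\omega,t):=\Big(\sqrt{1-|a(\omega)|^2-t^2/4},\ a(\omega),\ t\omega/2\Big),\qquad\text{so that}\quad\theta(-\omega,-t)=\theta(\omega,t).
\end{equation}

The first system is the discrete-time system
\[
\HS_\ell:\qquad y^+=\beta(y,z)\,y,\qquad z^+=u_d,\qquad u_d\in\R^\ell,
\]
with $\A=\{0\}$.

\begin{proposition}\label{prop:stab}
The system $\HS_\ell$ has a continuous stabilizer $\kappa$ such that $\kappa(r\theta(\omega,t),z)\in\R\omega$ for all $r>0$, $\omega$, $t$, and $z$. Moreover, $\kappa(\theta(\omega,1),0)\ne0$.
\end{proposition}

\begin{proof}
The map $\Lambda(w):=(1+|w|^2)w$ is a homeomorphism of $\R^\ell$ that preserves rays. For a unit vector $\theta=(s,a,b)$, let
\[
S_\theta(w):=\Lambda^{-1}(M(a)w+2b).
\]
Choose $R_0$ with $(1+R_0^2)R_0\ge\|M(a)\|R_0+2$ for all $|a|\le1$. Then every $S_\theta$ maps $R_0\B$ into itself.

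The map $S_\theta$ is a step of the concave--convex procedure \cite{YR} for $\Gamma:=\Gamma_1-\Gamma_2$, where
\[
\Gamma_1(w):=\tfrac12|w|^2+\tfrac14|w|^4,\qquad\Gamma_2(w):=\tfrac12w^\top M(a)w+2b^\top w .
\]
Indeed, $w^+=S_\theta(w)$ satisfies $\nabla\Gamma_1(w^+)=\nabla\Gamma_2(w)$. Since $\nabla^2\Gamma_1\succeq I$ and $\Gamma_2$ is convex,
\[
\Gamma(w)-\Gamma(w^+)\ge\tfrac12|w-w^+|^2 .
\]
Also $E(\theta,w)=\Lambda(w)-\Lambda(w^+)$. On $R_0\B$, the map $\Lambda$ is Lipschitz and $\Gamma$ is bounded uniformly in $\theta$. So there is a constant $K_0$ such that $\sum_j|E(\theta,w_j)|^2\le K_0$ along every orbit of every $S_\theta$ in $R_0\B$.

Let $\sat$ be the nearest-point projection onto $R_0\B$. Define
\[
\kappa(x):=\beta(x)\,|y|\,S_{y/|y|}\big(\sat(z/|y|)\big)\quad\text{if }y\ne0,\qquad\kappa(0,z):=0 .
\]
This map is continuous, because $|\kappa(x)|\le\frac{11}{10}R_0|y|$. For $\theta=\theta(\omega,t)$ we have $M(a)w+2b=(2\omega^\top w+t)\omega$, which gives the two stated properties of its values.

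A closed-loop solution with $y_0=0$ reaches the origin in one step and stays there. Otherwise $y_j=r_j\theta$, with $r_j>0$ and $\theta$ a constant unit vector. For $j\ge1$, the points $w_j:=z_j/r_j$ then form an orbit of $S_\theta$ in $R_0\B$. By \eqref{eq:scaled} and $\log\beta\le\beta-1$,
\begin{equation}\label{eq:log}
\log r_{j+1}-\log r_j\le\nu|E(\theta,w_j)|^2-\frac{\nu\varepsilon\,r_j^{4\ell+4}}{1+|x_j|^{4\ell+4}} .
\end{equation}
Hence $|x_j|\le(1+R_0)r_j\le\frac{11}{10}(1+R_0)\exp(\nu K_0)|x_0|$ for $j\geq1$, which gives stability and boundedness. If $\sum_jr_j^{4\ell+4}$ is finite, then $r_j\to0$. If it is infinite, then \eqref{eq:log} gives $\log r_j\to-\infty$. In both cases $x_j\to0$.
\end{proof}

The second system is a discrete-time system with one input:
\[
\HS_\ell^{1}:\qquad y^+=\beta(y,z)\,y,\qquad z^+=\frac{\kappa(x)}{\sqrt{|\kappa(x)|}}\,u_d,\qquad u_d\in\R .
\]
The quotient is taken to be zero where $\kappa=0$, and is then continuous. This system has the continuous stabilizer $u_d=\sqrt{|\kappa(x)|}$. By Proposition~\ref{prop:stab}, the dimension \eqref{eq:ell} equals $\ell$ for both systems.

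Three steps lead to the lower bound. The first locates the wells.

\begin{lemma}\label{lem:wells}
Let $r>0$ and $t\in[-\frac14,1]$, and suppose that $\beta(r\theta(\omega,t),rw)<1$. Put $\sigma:=\omega^\top w$.
\begin{enumerate}
\item[(i)] We have $\sigma\ne\frac12$. If $t=1$, then $\sigma>\frac12$.
\item[(ii)] Suppose $\sigma>\frac12$. Then $|w|>1$ if $t=\frac14$, and $|w|<\frac9{10}$ if $t=-\frac14$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first component $s$ of $\theta=\theta(\omega,t)$ satisfies $s^2\ge1/2$. So \eqref{eq:scaled} gives $|E(\theta,w)|<0.01$. Writing $w=\sigma\omega+w_\perp$, we have
\[
E(\theta,w)=\big(\sigma^3-\sigma-t+\sigma|w_\perp|^2\big)\omega+(1+|w|^2)w_\perp .
\]
Therefore $|w_\perp|<0.01/(1+\sigma^2)$, and then $|\sigma^3-\sigma-t|<0.02$.

At $\sigma=\frac12$, the cubic $\sigma^3-\sigma$ equals $-\frac38$. For $\sigma\le\frac12$, it is at most $2/(3\sqrt3)<0.4$. This proves (i).

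Let $\sigma>\frac12$. If $t=\frac14$, then $\sigma^3-\sigma>0$, so $\sigma>1$. If $t=-\frac14$, then $\sigma^3-\sigma<-0.23$. Since $\sigma^3-\sigma>-0.2$ for $\sigma\ge0.88$, we get $\sigma<0.88$ and $|w|<0.89$.
\end{proof}

For a continuous map $\Phi$ from an open set $O\subset\R^d$ to $\R^d$ with compact zero set, let $\deg(\Phi,O)$ be its Brouwer degree at zero \cite{Deimling}. Homotopy invariance will be used in the following form. If $O$ is open in $[0,1]\times\R^d$ and $\Phi:O\to\R^d$ is continuous with compact zero set, then all slices of $\Phi$ have the same degree.

The second step is a Borsuk--Ulam theorem for zero sets of degree one. Related theorems for correspondences appear in \cite{SSST}. We prove the version that we need.

\begin{lemma}\label{lem:BU}
Let $P:=\Sph^{\ell-1}\times[-\frac14,\frac14]$, with points $p=(\omega,t)$. Let $O$ be open in $P\times\R^d$, with slices $O_p$, and let $\Phi:O\to\R^d$ and $\mu:O\to\R^\ell$ be continuous. Suppose that
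\begin{enumerate}
\item[(i)] $Z:=\Phi^{-1}(0)$ is compact, and $\deg(\Phi(p,\cdot),O_p)=1$ for all $p\in P$;
\item[(ii)] on $Z$, the last component of $\mu$ is greater than $1$ where $t=\frac14$, and less than $1$ where $t=-\frac14$.
\end{enumerate}
Then there are $(p,v),(-p,v')\in Z$ with $\mu(p,v)=\mu(-p,v')$.
\end{lemma}

\begin{proof}
The set
\[
\mathcal M:=\{(p,v,v'):(p,v)\in O,\ (-p,v')\in O\}
\]
is a manifold of dimension $\ell+2d$, whose boundary is given by $|t|=\frac14$. It carries the free involution $(p,v,v')\mapsto(-p,v',v)$. For $\tau\in[0,1]$, define $\Sigma_\tau:\mathcal M\to\R^d\times\R^d\times\R^\ell$ by
\[
\Sigma_\tau:=\Big(\Phi(p,v),\ \Phi(-p,v'),\ (1-\tau)\big(\mu(p,v)-\mu(-p,v')\big)+\tau(\omega_1,\dots,\omega_{\ell-1},t)\Big).
\]
These maps are equivariant when the target carries the linear involution $(c_1,c_2,c_3)\mapsto(c_2,c_1,-c_3)$. They are therefore sections of a vector bundle of rank $\ell+2d$ over the quotient of $\mathcal M$.

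The zero set of this homotopy is compact, by (i). It does not meet the boundary: where $|t|=\frac14$ and the first two components vanish, (ii) shows that the last coordinate has the sign of $t$. So the mod $2$ intersection number of $\Sigma_\tau$ with the zero section \cite[Chapter 5]{Hirsch} is defined and independent of $\tau$.

Each orbit of zeros of $\Sigma_1$ has exactly one representative with $p=p_0:=((0,\dots,0,1),0)$. The open set $\{\omega_\ell>0,\ |t|<\frac14\}\subset\mathcal M$ embeds in the quotient and trivializes the bundle over its image. On this set, the last $\ell$ components of $\Sigma_1$ are coordinates for $p$ centered at $p_0$. Near the zeros we may deform $p$ to $p_0$ in the first two components without changing the zero set. By the product formula, the intersection number is
\[
\deg(\Phi(p_0,\cdot),O_{p_0})\,\deg(\Phi(-p_0,\cdot),O_{-p_0})=1\pmod2 .
\]
Hence $\Sigma_0$ has a zero.
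\end{proof}

The third step shows that a stable closed loop with little memory must send two states to successors that differ only in the direction of $z$. Its proof uses the mod $p$ theorem of Zabreiko--Krasnosel'skii and Steinlein \cite{ZK,Steinlein} in the following form. Let $Y_0:\R^d\to\R^d$ be continuous and let $j$ be prime. If all fixed points of the iterate $Y_0^j$ lie in an open ball $\Omega$, then
\begin{equation}\label{eq:modp}
\deg(I-Y_0^j,\Omega)\equiv\deg(I-Y_0,\Omega)\pmod j .
\end{equation}

\begin{proposition}\label{prop:collision}
Let $0\le k<\ell$ and $d:=\ell+k$, and write $v=(z,\xi)\in\R^\ell\times\R^k$. Let
\[
T(y,v)=\big(\beta(y,z)y,\ Y(y,v)\big)
\]
be a continuous map of $\R^{3\ell}\times\R^d$ for which a nonempty compact set $\A'\subset\{y=0\}$ is globally asymptotically stable. Then there are $(\omega,t)$ and two states, both with $y$ a positive multiple of $\theta(\omega,t)$, whose images under $T$ have the form
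\[
(y^+,z,\xi)\quad\text{and}\quad(y^+,z',\xi),\qquad\text{with}\quad z\ne z',\quad|z|=|z'| .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the degree on $\{y=0\}$.}
Choose $\Omega:=\{v:|v|<R\}$ so that $\A'\subset\{0\}\times\Omega$. The subspace $\{y=0\}$ is invariant, and $T$ acts on it as $Y_0:=Y(0,\cdot)$. All periodic points of $T$ lie in $\A'$. Since $\A'$ attracts compact sets uniformly, $Y_0^j(\overline\Omega)\subset\Omega$ for all large $j$, and then $\deg(I-Y_0^j,\Omega)=1$. Applying \eqref{eq:modp} to all large primes gives $\deg(I-Y_0,\Omega)=1$.

\emph{Step 2: states at which $v$ does not change.}
For $\theta\in\Sph^{3\ell-1}$ and $v\in\overline\Omega$, let $r=r(\theta,v)\ge0$ solve
\begin{equation}\label{eq:r}
r\beta(r\theta,z)=R-|v| .
\end{equation}
By \eqref{eq:beta}, the solution exists, is unique, and is continuous in $(\theta,v)$. It vanishes exactly when $|v|=R$. In the rest of the proof, $\beta$ is evaluated at $(r(\theta,v)\theta,z)$. Put
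\[
\Phi_\theta(v):=v-Y\big(r(\theta,v)\theta,v\big).
\]
On $\partial\Omega$ we have $\Phi_\theta=I-Y_0$, which has no zeros there. So the zeros $(\theta,v)$ form a compact subset of $\Sph^{3\ell-1}\times\Omega$, and $\deg(\Phi_\theta,\Omega)=1$. At a zero, $r>0$ and
\begin{equation}\label{eq:image}
T(r\theta,v)=\big((R-|v|)\theta,\ v\big).
\end{equation}
Moreover, $\beta\ne1$ at a zero, since otherwise $(r\theta,v)$ would be a fixed point outside $\A'$.

The zero set thus splits into two compact parts, on which $\beta<1$ and $\beta>1$ respectively. Since $\Sph^{3\ell-1}$ is path connected, the degree of $\Phi_\theta$ on $\Omega\cap\{\beta>1\}$ does not depend on $\theta$. By \eqref{eq:scaled}, this set is empty when the component $s$ of $\theta$ is zero. By additivity,
\begin{equation}\label{eq:deg}
\deg\big(\Phi_\theta,\Omega\cap\{\beta<1\}\big)=1\qquad\forall\theta\in\Sph^{3\ell-1}.
\end{equation}

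\emph{Step 3: each well carries degree one.}
For $(\omega,t)\in\Sph^{\ell-1}\times[-\frac14,1]$, take $\theta=\theta(\omega,t)$ and define
\[
\Phi(\omega,t,v):=\Phi_\theta(v),\qquad O:=\{(\omega,t,v):\ v\in\Omega,\ \beta<1,\ \omega^\top z>r/2\}.
\]
The zeros of $\Phi$ with $\beta<1$ form a compact set. On this set $\omega^\top z\ne r/2$, by Lemma~\ref{lem:wells}(i) with $w=z/r$. Hence the zeros of $\Phi$ in $O$ also form a compact set. For $t=1$, the same lemma shows that all zeros with $\beta<1$ lie in $O$. By \eqref{eq:deg} and homotopy invariance in $t$, the degree of $\Phi$ on every slice of $O$ equals $1$.

\emph{Step 4: the two states.}
Restrict to $|t|\le\frac14$. Since $k\le\ell-1$, we can define
\[
\mu(\omega,t,v):=\Big(\xi,\ 0,\dots,0,\ \frac{|z|}{R-|v|}\Big)\in\R^\ell .
\]
By \eqref{eq:r}, the last component equals $|w|/\beta$. On $O$ we have $\frac9{10}\le\beta<1$, so Lemma~\ref{lem:wells}(ii) gives hypothesis (ii) of Lemma~\ref{lem:BU}. That lemma provides zeros $(\omega,t,z,\xi)$ and $(-\omega,-t,z',\xi')$ in $O$ with the same value of $\mu$.

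Thus $\xi=\xi'$. For fixed $\xi$, the last component of $\mu$ is strictly increasing in $|z|$, so $|z|=|z'|$. By \eqref{eq:theta} and \eqref{eq:image}, the images of the two corresponding states have the same $y$ component. Finally, $\omega^\top z>0>\omega^\top z'$, so $z\ne z'$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\ell\ge1$, the systems $\HS_\ell$ and $\HS_\ell^1$ on $\R^{4\ell}$ have continuous stabilizers for $\A=\{0\}$. No extension of either system of order less than $\ell$ has a regular CLF. In particular, no such extension has a CLF satisfying (M2), and the order in Theorem~\ref{thm:upper} is optimal.
\end{theorem}

\begin{proof}
The stabilizers were given above. Suppose that an extension of order $k<\ell$, with target $\A'\subset\{0\}\times\R^k$, has a regular CLF $W$. Outside $\A'$, let $T$ be the closed-loop map under $\rho_d$. On $\A'$, set $T(0,\xi):=(0,\phi_d(0,\xi))$.

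Outside $\A'$, the map $T$ is continuous and $W\circ T<W$. As the state approaches $\A'$, this inequality forces the $x$ component of $T$ to tend to zero. The $\xi$ component is $\phi_d$, which is continuous. So $T$ is continuous everywhere, and $W\circ T\le W$ everywhere because the complement of $\A'$ is dense. Since $W$ is proper and vanishes exactly on $\A'$, this set is globally asymptotically stable for $T$.

Take the two states given by Proposition~\ref{prop:collision}. Both lie outside $\A'$. After exchanging them if necessary, we may assume that
\begin{equation}\label{eq:order}
W(y^+,z',\xi)\le W(y^+,z,\xi).
\end{equation}
Consider the state whose image is $(y^+,z,\xi)$, and let $u$ be the value of $\rho_d$ there. The components $y^+$ and $\xi$ of its successor do not depend on the input. We claim that some input $u'\neq u$ with $|u'|=|u|$ sends this same state to $(y^+,z',\xi)$. For $\HS_\ell$, we have $u=z$ and take $u':=z'$. For $\HS^1_\ell$, both $z$ and $z'$ lie on $\R\omega$ by Proposition~\ref{prop:stab}. Hence $z'=-z\neq0$, and we take $u':=-u$.

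By \eqref{eq:order}, $u'$ belongs to $\T_d$ at this state. It is thus a second element of least norm, which contradicts regularity. The statement about (M2) follows from Lemma~\ref{lem:selection}.
\end{proof}

\begin{corollary}\label{cor:hierarchy}
For every $\ell\ge1$, the rational system $y^+=\beta(y,z)y$, with state $y\in\R^{3\ell}$ and input $z\in\R^\ell$, has a stabilizer of order $\ell$ in the sense of \eqref{eq:reduced}, and has none of lower order.
\end{corollary}

\begin{proof}
The controller $z=\xi$, $\xi^+=\kappa(y,\xi)$ has order $\ell$, and it is stabilizing by Proposition~\ref{prop:stab}. By Theorem~\ref{thm:exact}, a stabilizer of order $k<\ell$ would give an extension of $\HS_\ell$ of order $k$ with a CLF satisfying (M2). Theorem~\ref{thm:lower} excludes this.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:lower} uses no differentiability of the CLF. It is unchanged if the margin is any positive definite function of the extended state. It also uses only the inequality at jumps, so the lower bound persists when flows are added. For instance, one may allow $\dot x=-x$ everywhere. This flow preserves $y/|y|$ and $z/|y|$ and decreases $|y|$, so the proof of Proposition~\ref{prop:stab} shows that the resulting hybrid systems still have continuous stabilizers.
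\end{remark}

\begin{remark}
The lower bound is a statement about extensions in the sense of Definition~\ref{def:ext}. It does not cover time-varying or discontinuous memory dynamics, general memory updates that depend on the current input, or rules that choose among several inputs of least norm. The linearization of $\HS_\ell$ at the origin is not stabilizable, and no lower bound is claimed for systems with a stabilizable linearization.
\end{remark}

\section{Examples}
\label{sec:examples}

The first example shows that (M2) can fail for every CLF already in the plane. The second shows that regularity is strictly weaker than (M2).

\begin{example}[A planar system with hysteresis]
For $(y,z)\in\R^2$, let $\varphi(y,z):=\min\{2,\max\{0,2z+|y|-3\}\}$, and consider
\[
y^+=\min\big\{1,\ \tfrac12+2|z-\varphi(y,z)|\big\}\,y,\qquad z^+=u_d .
\]
We check that $u_d=\varphi(y,z)$ is a continuous stabilizer. The origin is stable, because $|y|$ never increases and $\varphi=0$ near the origin. Each solution is bounded, and $y_j$ converges monotonically to some $y_\infty$. On the $\omega$-limit set, $y=y_\infty$ and $z$ is iterated by the bounded nondecreasing map $\varphi(y_\infty,\cdot)$. That set therefore contains a point with $z=\varphi(y_\infty,z)$. At this point $y$ is halved, so $y_\infty=0$. Once $|y|\le\frac12$ and $z\in[0,2]$, we have $0\le z^+\le\max\{0,z-\frac12\}$, so $z$ reaches zero.

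The reduced system has no stabilizer of order zero, by an argument of the kind used in \cite{SS}. To avoid nonzero fixed points, such a stabilizer $\zeta$ would need
\[
|\zeta(y)-\varphi(y,\zeta(y))|<\tfrac14\qquad\forall y>0 .
\]
The function $2\zeta(y)+y-3$ would then start at $-3$ and tend to $+\infty$. It would take the values $0$ and $2$ at some points $0<y_1<y_2$. At $y_1$ we get $\zeta<\frac14$, so $y_1>\frac52$. At $y_2$ we get $\zeta>\frac74$, so $y_2<\frac32$. This is a contradiction.

By Theorem~\ref{thm:exact}, no CLF for this system satisfies (M2). By Theorem~\ref{thm:upper}, a smooth one exists after the single memory state $\xi^+=\varphi(y,z)$ is added.
\end{example}

\begin{example}[A stable system with no CLF satisfying (M2)]
Let $\kappa$ be as in Proposition~\ref{prop:stab}, and consider
\[
y^+=\beta(y,z)y,\qquad z^+=\kappa(y,z)+u_d .
\]
The origin is globally asymptotically stable with $u_d=0$. For the function $V$ of Theorem~\ref{thm:converse} and the margin $\alpha_1/4$, the minimum norm law is identically zero. So $V$ is a regular CLF, and no memory is needed for regularity.

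On the other hand, the reduced system is the one in Corollary~\ref{cor:hierarchy}. By Theorem~\ref{thm:exact}, an extension with target $\{0\}$ needs $\ell$ memory states before any CLF can satisfy (M2). This system differs from $\HS_\ell$ only by a continuous shift of the input. Such a shift therefore may change whether a regular CLF exists, although it has no effect on (M2).
\end{example}

\end{document}
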